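# POLYNOMIAL-TIME COMPRESSIVE SENSING OF A SUPERPOSITION OF DISJOINT PULSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $N$-pixel image made of $S$ disjoint copies of an unknown pulse on a domain $\Omega$ has $S|\Omega|$ nonzeros but only about $S+|\Omega|$ degrees of freedom. The sampling theorem of Hegde and Baraniuk embeds such images using a number of measurements that is additive in $S$ and $|\Omega|$, but it supplies no efficient inverse. We construct an embedding that has one. Suppose that $\Omega$ is a disc or a square and that the bounding squares of the pulses are disjoint. We append $(S+|\Omega|)\,\mathrm{polylog}\,N$ designed rows to a subgaussian matrix. With high probability, an iterative algorithm then converges geometrically to *every* such image, using polynomially many arithmetic operations per iteration. Nothing is assumed about the pulse spectrum or the amplitudes. A bounded number of pulse shapes and limited overlap are also allowed. We further remove the factor $\ln(1/\delta)$ from the original bound for distortion $\delta$, and the extra rows do not change the order of the new bound when $\delta\le\log^{-10}N$. Measurement noise is amplified by a polylogarithmic factor, and by a further $\sqrt{S|\Omega|/\delta}$ if the extra rows are scaled to keep the distortion at $\delta$.

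*Index Terms*— Compressive sensing, blind deconvolution, stable embeddings, linear sketches

## 1. INTRODUCTION

Compressive sensing (CS) [1, 2] rests on two facts. A few random linear measurements preserve the distances between sparse signals, and the resulting embedding can be inverted in polynomial time.

For blurred sparse images, an analogue of only the first fact has been available. Hegde and Baraniuk [3, 4] consider images $z=x*h$, where $x$ has $S$ spikes separated by $\Delta$ pixels and the unknown kernel $h$ is supported on $\Omega$. Their main theorem states that a subgaussian matrix with

$$M=O\Big(\delta^{-2}\big((S+|\Omega|)\ln\tfrac1\delta+S\log(N/S-\Delta)+t\big)\Big)\tag{1}$$

rows embeds this model with distortion $\delta$ and failure probability $e^{-t}$. Their decoders either search over all supports or have no recovery guarantee. Convergence, noise and model mismatch are left open in [3]. To our knowledge, the best published polynomial-time guarantee for the whole model comes from block sparsity [5], and it needs order $S|\Omega|+S\log N$ measurements.

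In this paper, we strengthen the sampling theorem so that the embedding comes with a polynomial-time inverse. Our main result, Theorem 2, uses

$$M=O\Big(\delta^{-2}\big(|\Omega|+S\ln(eN/S)+t\big)+(S+|\Omega|+t)\log^{20}N\Big)$$

rows. The second term counts designed rows, so the matrix is not i.i.d. This term is absorbed by the first when $\delta\le\log^{-10}N$. For larger $\delta$ it is a polylogarithmic price for efficient decoding.

Several lines of work are related. Walk and Jung [6] noted that cancellation in $x*h$ obstructs the net argument behind (1), and they proved an embedding under a norm-multiplicativity hypothesis. The general bounds of Zhang and Kileel [7, 8] need no such hypothesis, but they carry an extra logarithm. Efficient algorithms with additive measurement counts are known for sparse rank-one matrices [9, 10]. These measure $xh^\top$, which is not a linear function of the image. The guarantees for subsampled convolutions in [11] assume random dictionaries and flat spectra.

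Our construction borrows precision sampling [12], coordinatewise estimation from random signs [13], bit-fixing paths in the hypercube [14] and iterative projection [15]. Linear sketches that compare shifted strings appear in [16]. The new element is a way of assembling one pulse from many small sketches of different pulses, uniformly over the model.

Section 2 collects the tools. Section 3 presents the model, the theorems and the algorithm. Section 4 analyzes the algorithm, and Section 5 discusses limitations.

## 2. PRELIMINARIES

### 2.1. Stable embeddings

A matrix $\Phi$ is a *$\delta$-isometry* on a set $\mathcal X$ if
$$(1-\delta)\|w\|_2^2\le\|\Phi w\|_2^2\le(1+\delta)\|w\|_2^2\quad\text{for all }w\in\mathcal X.$$
It is a *$\delta$-stable embedding* of $\mathcal M$ if it is a $\delta$-isometry on $\mathcal M-\mathcal M$.

A *subgaussian matrix* with $M$ rows has i.i.d. entries $X/\sqrt M$, where $X$ is a fixed subgaussian variable with mean zero and variance one. Constants $C$ may depend on $X$ and may change from line to line.

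### 2.2. Tools

We use three published results.

**(T1)** [17] Let $T$ be a subset of the unit sphere with covering numbers $\mathcal N(T,\epsilon)$, and put $\gamma=\int_0^2\sqrt{\ln\mathcal N(T,\epsilon)}\,d\epsilon$. If $0<\delta<1$, $u\ge1$ and $M\ge C\delta^{-2}(\gamma^2+u)$, then a subgaussian matrix is a $\delta$-isometry on $T$ with probability at least $1-e^{-u}$.

**(T2)** (Warren's bound [18, Thm. 6.2.1]) For $k\ge D\ge2$, any $k$ polynomials of degree at most $j$ in $D$ real variables take at most $(Cjk/D)^D$ sign patterns in $\{-,0,+\}^k$.

**(T3)** (Vapnik–Chervonenkis [19, Thm. 12.5]) Suppose that a family of events cuts out at most $\Gamma$ subsets of any $k$ points. For $k$ i.i.d. points, every event in the family has empirical frequency within $\epsilon$ of its probability, except with probability $8\Gamma e^{-k\epsilon^2/32}$.

The next lemma is the principle behind precision sampling [12]. A *$k$-weight* is a random variable $\min(k,1/U)^{1/2}$, with $U$ uniform on $(0,1)$. Its second moment is $1+\ln k$.

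**Lemma 1** *Let $w$ be a unit vector with at most $k$ nonzeros, let $\alpha_i$ be independent $k$-weights, and put $Y=\max_i\alpha_i^2|w_i|^2$. For $\lambda\ge2$,*
$$\Pr(Y>\lambda)\le1/\lambda,\qquad \Pr(Y<1/\lambda)\le e^{-\lambda/2}.$$

*Proof.* Term $i$ exceeds $\lambda$ with probability at most $|w_i|^2/\lambda$, which gives the first bound. The coordinates with $|w_i|^2\ge1/(k\lambda)$ carry at least half of the energy. Each of their terms is below $1/\lambda$ with probability $(1-\lambda|w_i|^2)_+\le e^{-\lambda|w_i|^2}$. Multiplying gives the second bound. $\square$

## 3. AN INVERTIBLE EMBEDDING OF 2D PULSES

### 3.1. Motivation

If the spike locations were known, the pulses could be stacked into a rank-one matrix. If the pulse were known, it could be fitted to the data. The difficulty is that neither is known, and our budget allows only a few measurements per pulse.

A few measurements are nevertheless enough to *compare* two pulses. By Lemma 1, a randomly weighted maximum of Fourier coefficients behaves like the Euclidean norm. Shifts do not change this maximum, and a small sketch determines an image patch accurately in this norm. We chain such comparisons so that many sketches, each accurate at a few frequencies, all describe the same pulse.

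### 3.2. Signal model

Images are real functions on $\mathbb Z_q^2$, with $N=q^2\ge4$ and $\ell=\log_2N$. Convolution is circular. Let $1\le S\le N$ and $d\le q$, and put $Q=\{0,\dots,d-1\}^2$ and $L=d^2$.

The *box* of a spike at pixel $s$ is $s+Q$. A spike is *isolated* if its box meets the box of no other spike.

**Definition 1** *For an integer $R\ge4$, let $\mathcal M_R$ be the set of images $z=\sum_{i=1}^Rx_i*h_i$, where each $h_i$ is supported on $Q$ and the $x_i$ have at most $S$ spikes in total, such that:*

*(i) every translate of $Q$ meets the boxes of at most $R$ spikes;*

*(ii) $\|x_i^{\rm iso}\|_2^2\ge\|x_i\|_2^2/R$ for each $i$, where $x_i^{\rm iso}$ retains only the isolated spikes.*

The pulse-field model of [3] is contained in $\mathcal M_4$, with separation measured in the maximum norm as in [4]. To see this, take $Q$ to be the bounding square of the disc $\Omega$, so that $L=O(|\Omega|)$. All boxes are then disjoint. A box that meets a translate of $Q$ contains one of its four corners, so (i) holds. If separation is Euclidean instead, we need it to exceed $\sqrt2$ times the diameter of $\Omega$.

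By (i) and the Cauchy–Schwarz inequality, every $u$ supported on $Q$ satisfies
$$\|x_i*u\|_2\le\sqrt R\,\|x_i\|_2\|u\|_2.\tag{2}$$

The algorithm works in a larger set. Cut each axis into intervals of length $d$, the last possibly shorter, and call their products *cells*. A box meets at most 9 cells. For kernels $g_1,\dots,g_R$ on $Q$, let $\mathcal C(g_1,\dots,g_R)$ consist of the images that vanish outside at most $9S$ cells and, on each of those cells, equal a linear combination of at most $R$ translates of the $g_i$. The combination may vary from cell to cell.

Let $\mathcal C$ be the union of these sets over all kernels. It contains $\mathcal M_R$ and is closed under scaling. It is a union of $N^{O(RS)}$ images of quadratic maps in $R(9S+L)$ variables.

### 3.3. Sampling bound

We first sharpen (1). This step combines known tools and needs no separation.

**Theorem 1** *Let $\Omega$ be any set of pixels, and let $R\ge1$, $0<\delta<1$ and $t>0$. If*
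$$M\ge C\delta^{-2}\big(R|\Omega|+S\ln(eRN/S)+t\big),$$
*then with probability at least $1-e^{-t}$ a subgaussian matrix is a $\delta$-stable embedding of all images $\sum_{i\le R}x_i*h_i$ with at most $S$ spikes in total and kernels supported on $\Omega$.*

*More generally, $C\delta^{-2}(D+\ln P+t)$ rows give a $\delta$-isometry, with the same probability, on any union of $P$ images of quadratic maps in $D\ge2$ variables.*

*Proof.* We follow Dudley's packing argument [20]. Let $T$ be the set of normalized nonzero vectors in one image, and take $k$ points of $T$ at mutual distance at least $\epsilon$.

A Gaussian hyperplane through the origin separates any two of them with probability at least $\epsilon/\pi$. Hence some $j=D+\lceil2\pi\epsilon^{-1}\ln k\rceil$ hyperplanes separate all pairs. The points then give $k$ distinct sign patterns of $j$ quadratic polynomials. By (T2), $k\le(Cj/D)^D$, which implies $\ln k\le CD\ln(C/\epsilon)$.

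Thus $\gamma^2\le CD$ in (T1), and a union bound proves the general claim. For differences of pulse fields, take $D=2(S+R|\Omega|)$ and $P=\binom{RN}{S}^2$. $\square$

From now on $R\ge4$ is fixed, and constants may depend on it. Running time counts exact real arithmetic operations, including comparisons and square roots. The following theorem is our main result.

**Theorem 2** *Let $0<\delta<1$, $0<t\le N$ and $0<\kappa\le1$. There are a subgaussian matrix $\Psi$ and an independent random matrix $\Theta$ with columns of norm at most one, such that $\Phi=\binom{\Psi}{\kappa\Theta}$ has*
$$M\le C\delta^{-2}\big(L+S\ln(eN/S)+t\big)+C(S+L+t)\,\ell^{20}$$
*rows and satisfies the following with probability at least $1-e^{-t}$.*

*(a) If $\kappa^2\le\delta/(4SL)$, then $\Phi$ is a $\delta$-stable embedding of $\mathcal M_R$.*

*(b) For every $z\in\mathcal M_R$, every noise vector $n=(n_1,n_2)$ and every $T\ge1$, Algorithm 1 applied to $y=\Phi z+n$ uses at most $CTN^{O(R)}$ operations and returns $\hat z$ with*
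$$\|\hat z-z\|_2\le2^{-T}\|z\|_2+22\|n_1\|_2+C\ell^8\kappa^{-1}\|n_2\|_2.$$

The restriction $t\le N$ is harmless, since otherwise the bound permits the identity matrix. Model mismatch costs only a polylogarithmic factor, whatever the value of $\kappa$.

**Corollary 1** *Fix any image $u$ and any $z\in\mathcal M_R$. With probability at least $0.9-e^{-t}$, the output for $y=\Phi u$ satisfies*
$$\|\hat z-u\|_2\le2^{-T}\|z\|_2+C\ell^8\|u-z\|_2.$$

### 3.4. Sampling matrix

**Patches.** Let $F$ be the unitary discrete Fourier transform on $Q$. For a pixel $s$, let $Z(s)\in\mathbb C^Q$ be the transform of the patch $(z(s+j))_{j\in Q}$. If $s$ is an isolated spike of $x_i$, then $Z(s)=x_i(s)Fh_i$.

Write $B_s$ for the cell containing $s$, and $o_B$ for the first corner of a cell $B$. For each product $I\subset[0,2d)^2$ of two dyadic intervals and each $\omega\in Q$, define
$$(Wz)(B,I,\omega)=\frac1d\sum_{j\in I}z(o_B+j)\,e^{-2\pi\mathrm i\langle\omega,j\rangle/d}.$$
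This vector has $N^{O(1)}$ coordinates. Each pixel contributes to $O(1)$ cells $B$, and to $O(\ell^2)$ rectangles $I$ for each of them. A rectangle contains at most four points of any residue class modulo $d$. Parseval's identity therefore gives $\|Wz\|_2^2\le C\ell^2\|z\|_2^2$.

Put $\sigma=s-o_{B_s}$. The square $\sigma+Q$ has a partition $\mathcal I_s$ into $O(\ell^2)$ such rectangles, and
$$Z(s)(\omega)=e^{2\pi\mathrm i\langle\omega,\sigma\rangle/d}\sum_{I\in\mathcal I_s}(Wz)(B_s,I,\omega).\tag{3}$$

**Parameters.** Let $\Lambda=\lceil C_0\ell\rceil$, with $C_0$ large. Let $K=2^m$ be the least power of two with $K\ge\Lambda^3(S+L+t)$. Since $m=O(\ell+\log\Lambda)$, we may assume $\Lambda\ge150Rm$. Put $\varepsilon=c_0\Lambda^{-5}$, with $c_0$ small, and $p=\lceil\Lambda^6/\varepsilon^2\rceil$.

**Sketches.** Take the hypercube $\{0,1\}^m$ and attach $\Lambda$ loops to each vertex. The word *edge* will always mean a hypercube edge. A *flag* $f=(v,e)$ is a vertex together with an incident edge or loop. Draw independently:

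- an $S$-weight $\alpha_v(B)$ for each vertex and cell;
- an $L$-weight $\beta_e(\omega)$ for each edge or loop and each frequency;
- a matrix $A_f$ for each flag, with $p$ rows and independent uniform entries $\pm p^{-1/2}$.

Define
$$(W_fz)(B,I,\omega)=\alpha_v(B)\beta_e(\omega)(Wz)(B,I,\omega),$$
$$Z_v(s)=\alpha_v(B_s)Z(s),\qquad\|w\|_e=\max_\omega\beta_e(\omega)|w(\omega)|.$$
For every fixed image $w$,
$$\mathbb E\|W_fw\|_2^2\le C\ell^4\|w\|_2^2.\tag{4}$$

The matrix $\Theta$ stacks the real and imaginary parts of all the $A_fW_f$, divided by
$$\tau=\big(C_1\ell^5K(m+\Lambda)\big)^{1/2}.$$
It has $2pK(m+\Lambda)\le C(S+L+t)\ell^{20}$ rows. The constants are chosen in the order $C_0,c_0,C_1$.

**Lemma 2** *For large $C_1$, all columns of $\Theta$ have norm at most one with probability at least $1/2$.*

*Proof.* A sum $Y$ of independent $[0,1]$-valued variables satisfies $\Pr(Y\ge2\mathbb EY+u)\le e^{-u}$. Since $K\ge S$, with probability at least $3/4$ we therefore have
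$$\sum_\omega\beta_e(\omega)^2\le CL\ell\ \text{ for all }e,\qquad\sum_v\alpha_v(B)^2\le CK\ell\ \text{ for all }B.$$
If $w$ is a standard basis vector, the entries of $Ww$ are $O(1/d)$ and involve $O(\ell^2)$ pairs $(B,I)$. Hence $\sum_f\|W_fw\|_2^2\le C\ell^4K(m+\Lambda)$.

Apply Hoeffding's inequality to each entry of $A_fW_fw$. With probability at least $3/4$, it gives $\|A_fW_fw\|_2^2\le C\ell\|W_fw\|_2^2$ for all flags and all basis vectors. The lemma follows. $\square$

We redraw $\Theta$ until this checkable condition holds. Doing so at most doubles any probability or nonnegative expectation. In particular, (4) gives $\mathbb E\|\Theta w\|_2^2\le\|w\|_2^2$ for large $C_1$.

### 3.5. Recovery algorithm

Write $y=(y_1,y_2)$. The vector $\tau y_2/\kappa$ consists of blocks $y_f=A_fW_fz+\eta_f$, where $\eta=\tau n_2/\kappa$. The algorithm uses four routines.

**Estimate.** Given the current iterate $\hat z$, form
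$$W_f\hat z+A_f^\top(y_f-A_fW_f\hat z)\tag{5}$$
for each flag $f=(v,e)$. Substitute this vector for $Wz$ in (3) and divide by $\beta_e(\omega)$. The result is an estimate $\tilde Z_{v,e}(s)$ of $Z_v(s)$ for every pixel $s$.

**Transport.** The inputs are a root vertex $v_0$, a pixel $s_0$ and a target vertex $v$. Let $v_0,\dots,v_k=v$ be the path that corrects the differing bits from left to right, with edges $e_1,\dots,e_k$. Set $V_0(s_0)=0$ and $c^{(0)}(s_0)=1$, with $V_0=\infty$ elsewhere. For $j=1,\dots,k$ and every pixel $s'$, compute
$$V_j(s')=\min_{s,\ c\in[-2\Lambda,2\Lambda]}\Big\{V_{j-1}(s)+\big\|c^{(j-1)}(s)\tilde Z_{v_{j-1},e_j}(s)-c\,\tilde Z_{v_j,e_j}(s')\big\|_{e_j}\Big\}.\tag{6}$$
Let $c^{(j)}(s')$ be the value of $c$ in a minimizing pair. Return a minimizer $s_v$ of $V_k$ and the scalar $c_v=c^{(k)}(s_v)$.

The squared norm in (6) is a maximum of $L$ quadratics in $c$. It can therefore be minimized by testing the endpoints, stationary points and pairwise crossings.

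**Merge.** The input is one vector $g_e\in\mathbb C^Q$ for each loop. Define
$$\chi(e,e')=\max_\omega\frac{|g_e(\omega)-g_{e'}(\omega)|}{1/\beta_e(\omega)+1/\beta_{e'}(\omega)}.$$
Delete a remaining pair of loops with largest $\chi$, and do so $\lfloor0.15K\Lambda\rfloor$ times in all. For each $\omega$, set $\hat g(\omega)=g_e(\omega)$, where $e$ is a surviving loop with largest $\beta_e(\omega)$. Return $\mathrm{Re}\,F^{-1}\hat g$.

**Project.** The inputs are an image $b$ and $R$ kernels. On each cell, project $b$ orthogonally onto the span of every set of at most $R$ translates, restricted to that cell, and keep the longest projection. Then retain the $9S$ cells with the longest projections. This finds a nearest point to $b$ in $\mathcal C(g_1,\dots,g_R)$.

---

**Algorithm 1** Recovery of pulse fields by transport

Inputs: the matrix $\Phi$ and its weights, measurements $y$, parameters $S,d,R,T$.
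Initialize: $\hat z=0$.

**repeat** $T$ times:

*(estimate the pulse shapes)*

1. Compute all $\tilde Z_{v,e}(s)$ by Estimate.
2. For each pair $(v_0,s_0)$:
   - run Transport to every vertex $v$;
   - set $g_e=c_v\tilde Z_{v,e}(s_v)$ for each loop $e$ at $v$;
   - run Merge.
3. Let $\mathcal H$ be the list of the $KN$ resulting kernels.

*(estimate the image)*

4. Set $b=\hat z+\Psi^\top(y_1-\Psi\hat z)$.
5. Run Project on $b$ for every $R$-tuple from $\mathcal H$.
6. Replace $\hat z$ by the projection $u$ that minimizes $\|y_1-\Psi u\|_2$.

**return** $\hat z$

---

Every iterate lies in $\mathcal C$, and each iteration takes at most $CN^{O(R)}$ operations.

## 4. ANALYSIS

### 4.1. Most edges are good for every image

Fix a representation $z=\sum_ix_i*h_i$ as in Definition 1 and an iterate $\hat z\in\mathcal C$. Put $r=z-\hat z$, and let $\Pi(s,s')$ be the real span of $Z(s)$ and $Z(s')$. Call an edge $e$ *good* if the following hold at both of its endpoints $v$.

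- **(G1)** For each $i$,
$$\|x_i^{\rm iso}\|_2^2/\Lambda\le\max_s\alpha_v(B_s)^2x_i^{\rm iso}(s)^2\le\Lambda\|x_i^{\rm iso}\|_2^2.$$
- **(G2)** For $f=(v,e)$, we have $\|(A_f^\top A_f-\mathrm{Id})W_fr\|_\infty\le\varepsilon\|r\|_2$.
- **(G3)** For all $s,s'$ and all $w\in\Pi(s,s')$, we have $\|w\|_2\le2\sqrt\Lambda\,\|w\|_e$.
- **(G4)** For all $s,s'$, at least $0.9\Lambda$ loops $e'$ at $v$ satisfy $\|w\|_{e'}\le20\|w\|_2$ throughout $\Pi(s,s')$.

**Lemma 3** *With probability at least $1-e^{-t}/2$, both of the following hold.*

*(a) For every such representation and every $\hat z\in\mathcal C$, at most $K/100$ edges are not good.*

*(b) For every $w\in\mathbb C^Q$, more than half of the loops $e$ satisfy $\|w\|_2\le2\|w\|_e$.*

*Proof.* We work before the redrawing of $\Theta$ and bound the failure probability by $e^{-t}/4$.

*A fixed image and edge.* Isolated spikes lie in distinct cells, so their weights are independent. By Lemma 1, (G1) fails with probability at most $2R(1/\Lambda+e^{-\Lambda/2})$.

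For (G2), (4) and Markov's inequality give $\|W_fr\|_2^2\le C\Lambda\ell^4\|r\|_2^2$ at both endpoints, except with probability $2/\Lambda$. Given the weights, each coordinate in (G2) is a Rademacher sum with variance at most $\|W_fr\|_2^2/p$. By Hoeffding's inequality, its modulus exceeds $\varepsilon\|r\|_2$ with probability at most
$$4\exp\big(-p\varepsilon^2/(C\Lambda\ell^4)\big)\le4e^{-\Lambda}.$$

For (G3), cover the unit sphere of $\Pi(s,s')$ to accuracy $1/(2\sqrt{L\Lambda})$ with $O(\sqrt{L\Lambda})$ points. By Lemma 1, each point has $\|w\|_e\ge\Lambda^{-1/2}$, except with probability $e^{-\Lambda/2}$. Since $\|\cdot\|_e\le\sqrt L\|\cdot\|_2$, these bounds imply (G3).

For (G4), apply Lemma 1 with $\lambda=100$ to an orthonormal basis of $\Pi(s,s')$. Each loop fails with probability at most $1/50$. More than $0.1\Lambda$ loops at a vertex therefore fail with probability at most $e^{-\Lambda/100}$.

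Take a union bound over the polynomially many coordinates, planes and net points. For large $C_0$, the edge fails to be good with probability at most $(2R+3)/\Lambda$.

*All images.* We count sign patterns, as in [21]. There are $N^{O(RS)}$ choices of the spike supports and of the cells and translates in $\hat z$. Once these are fixed, $O(S+L)$ real parameters remain. For given weights and signs, (G1) and (G2) are Boolean combinations of $N^{O(1)}$ polynomial inequalities of bounded degree in these parameters.

Next consider (G3) or (G4) for one plane and one weight vector. By homogeneity and continuity, it suffices to test $w=Z(s)-cZ(s')$ for all real $c$. Each test depends on the signs of $L$ polynomials of degree at most two in $c$. Whether all $c$ pass depends only on each polynomial's sequence of signs along the line and on the relative order of the roots of each pair. By the Tarski–Seidenberg theorem, these data are determined by the signs of a fixed finite list of polynomials in the six coefficients of each pair.

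Thus the goodness of an edge is determined by the signs of $\Lambda N^{O(1)}$ polynomials of bounded degree. By (T2), the number $\Gamma$ of goodness patterns on any $K/2$ edges satisfies
$$\ln\Gamma\le C(S+L)(\ell+\ln\Lambda).$$

The $K/2$ edges in one coordinate direction share no vertices, so their data are i.i.d. Apply (T3) with accuracy $1/\Lambda$. The failure probability is at most
$$8\Gamma e^{-\Lambda(S+L+t)/64}\le\frac{e^{-t}}{4(m+1)}$$
for large $C_0$. If no direction fails, the number of edges that are not good is at most
$$\frac{2R+4}{\Lambda}\cdot\frac{mK}2\le\frac K{100}.$$

For (b), Lemma 1 shows that a fixed $w$ fails on a given loop with probability at most $e^{-2}$. This event depends on $L$ quadratic inequalities in $2L$ real parameters. The same use of (T2) and (T3) bounds the failing fraction by $e^{-2}+1/\Lambda<1/2$ for all $w$, with the same bound on the failure probability. $\square$

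### 4.2. The list contains the pulse shapes

Assume the conclusions of Lemma 3. Call a flag *noisy* if $\|\eta_f\|_2>10\|\eta\|_2/\sqrt K$. At most $K/100$ flags are noisy.

The vector (5) differs from $W_fz$ by
$$(A_f^\top A_f-\mathrm{Id})W_fr+A_f^\top\eta_f,$$
and $A_f$ has unit columns. Consider a flag $f=(v,e)$ that is not noisy and satisfies the inequality in (G2). By (3), for all $s$,
$$\|\tilde Z_{v,e}(s)-Z_v(s)\|_e\le\rho:=C_2\ell^2\big(\varepsilon\|r\|_2+10\|\eta\|_2/\sqrt K\big),\tag{7}$$
where $C_2$ is an absolute constant.

We also need (G2) for most loops. Fix one loop index. The corresponding flags at the $K$ vertices are i.i.d., and for fixed $r$ each violates the inequality with probability at most $2/\Lambda$. The sign-pattern bound in Lemma 3 applies unchanged. Use (T3) with accuracy $1/\Lambda$, take a union bound over the $\Lambda$ indices, and double for the redrawing. For large $C_0$, we obtain the following except with probability $e^{-t}/4$:

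**(L)** For all $z\in\mathcal M_R$ and $\hat z\in\mathcal C$, the inequality in (G2) holds for at least $99\%$ of the loop flags.

**Lemma 4** *Assume (L) and the conclusions of Lemma 3. There are $\hat h_1,\dots,\hat h_R\in\mathcal H$ and $z^*\in\mathcal C(\hat h_1,\dots,\hat h_R)$ with*
$$\|z-z^*\|_2\le2000R^2\Lambda^3\rho.$$

*Proof.* *Choice of a root.* Call an edge *usable* if it is good and neither of its flags is noisy. At most $K/50$ edges are unusable. For independent uniform vertices $v_0$ and $v$, the bit-correcting path contains any given edge with probability $1/K$. Hence some root $v_0$ reaches at least $0.98K$ vertices along usable paths. Fix this root. It lies on a usable edge, so (G1) and (G4) hold at every reached vertex, including $v_0$.

Fix one component $x*h=x_i*h_i$ and put $\mu=\|x^{\rm iso}\|_2\|h\|_2$. If $\mu\le16\Lambda^3\rho$, we approximate this component by zero. By (2) and Definition 1, the error is at most $R\mu\le16R\Lambda^3\rho$. Assume from now on that $\mu>16\Lambda^3\rho$.

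For each reached vertex $v$, let $s_v^*$ attain the maximum in (G1). Consider the choice $s_0=s_{v_0}^*$ in Step 2, and put
$$g=Z_{v_0}(s_0)=aFh,\qquad E=16\Lambda^{5/2}\rho.$$
By (G1), $|a|\ge\|x^{\rm iso}\|_2/\sqrt\Lambda$, and so $\|g\|_2>E$. At every reached vertex, (G1) also gives $Z_v(s_v^*)=\lambda_vg$, with $\lambda_v$ real and $|\lambda_v|\ge1/\Lambda$.

*Transport errors add up.* Along a usable path, we claim that
$$\|c^{(j)}(s)Z_{v_j}(s)-g\|_2\le2\sqrt\Lambda\,\big(V_j(s)+4j\Lambda\rho\big)\quad\text{whenever }V_j(s)<\infty,\tag{8}$$
$$V_j(s_{v_j}^*)\le4j\Lambda\rho.\tag{9}$$
Both hold for $j=0$. Suppose that they hold for $j-1$.

Replace the two estimates in (6) by their true values. By (7), this changes the norm by at most $4\Lambda\rho$. The resulting difference lies in $\Pi(s,s')$, so (G3) and the triangle inequality give (8) for $j$.

To prove (9), take $s=s_{v_{j-1}}^*$ and put $\theta=c^{(j-1)}(s)\lambda_{v_{j-1}}$. The induction hypotheses and $j\le m\le\Lambda$ give $|\theta-1|\,\|g\|_2\le E$, so $|\theta|\le2$. Thus $c=\theta/\lambda_{v_j}$ is allowed in (6). With $s'=s_{v_j}^*$, it makes the two true vectors equal. The cost of this step is therefore at most $4\Lambda\rho$, which proves (9).

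Since $s_v$ minimizes the final cost, (8) and (9) yield
$$\|c_vZ_v(s_v)-g\|_2\le E\tag{10}$$
at every reached vertex.

*Merging.* The vector in (10) lies in $\Pi(s_v,s_0)$. By (G4), its loop norm is at most $20E$ for at least $0.9\Lambda$ loops at $v$. Discard the loops that are noisy or are exceptions in (L). For the rest, (7) gives
$$\|g_e-g\|_e\le E':=20E+2\Lambda\rho\le322\Lambda^{5/2}\rho.$$
Call a loop with this property *accurate*. The accurate loops form a fraction of at least $0.98\cdot0.9-0.02>0.85$.

Any two accurate loops have $\chi\le E'$. Suppose that two survivors of Merge had $\chi>E'$. Then so would every deleted pair. This would give more than $0.15K\Lambda$ disjoint pairs, each containing an inaccurate loop, which is impossible.

All surviving pairs therefore have $\chi\le E'$. Since Merge uses the largest weight at each frequency, $\|\hat g-g_e\|_e\le2E'$ for every survivor $e$. At least $55\%$ of all loops are accurate survivors, and these satisfy $\|\hat g-g\|_e\le3E'$. Lemma 3(b) now gives $\|\hat g-g\|_2\le6E'$.

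Hence the returned kernel $\hat h$ satisfies $\|\hat h-ah\|_2\le6E'$. By (2) and $|a|\ge\|x\|_2/\sqrt{R\Lambda}$,
$$\|x*h-(x/a)*\hat h\|_2\le6R\sqrt\Lambda\,E'\le2000R\Lambda^3\rho.$$
Let $z^*$ be the sum of the approximations to the $R$ components. It uses only spike locations of $z$, so it belongs to $\mathcal C(\hat h_1,\dots,\hat h_R)$. $\square$

### 4.3. Proof of Theorem 2 and Corollary 1

By Theorem 1, we may give $\Psi$ at most
$$C\delta^{-2}\big(L+S\ln(eN/S)+t\big)+CS\ell$$
rows so that, except with probability $e^{-t}/4$, it has two properties. It is a $\delta/2$-stable embedding of $\mathcal M_R$, and it is a $1/16$-isometry on $\mathcal C+\mathcal C+\mathcal C+\mathcal C$. Together with Lemma 3 and (L), the total failure probability is at most $e^{-t}$.

*Part (a).* A difference $w$ of two model images has at most $2SL$ nonzeros. The columns of $\Theta$ have norm at most one, so
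$$\kappa^2\|\Theta w\|_2^2\le\kappa^2\|w\|_1^2\le2SL\kappa^2\|w\|_2^2\le\tfrac\delta2\|w\|_2^2.$$
Adding $\|\Psi w\|_2^2$ proves (a).

*Part (b).* In Step 4 we have $b-z=(\Psi^\top\Psi-\mathrm{Id})r+\Psi^\top n_1$. By polarization,
$$|\langle b-z,w\rangle|\le\nu\|w\|_2\quad\text{for all }w\in\mathcal C-\mathcal C,\qquad\nu=\tfrac1{16}\|r\|_2+2\|n_1\|_2.$$

Let $z^+$ be the projection computed for the tuple in Lemma 4. Since $\|b-z^+\|_2\le\|b-z^*\|_2$,
$$\|z^+-z^*\|_2^2\le2\langle b-z^*,z^+-z^*\rangle\le2\big(\|z-z^*\|_2+\nu\big)\|z^+-z^*\|_2.$$
Hence $\|z^+-z\|_2\le3\|z-z^*\|_2+2\nu$.

The image $u$ selected in Step 6 fits $y_1$ at least as well as $z^+$ does. The isometry property then gives
$$\|u-z\|_2\le2\|z^+-z\|_2+3\|n_1\|_2\le6\|z-z^*\|_2+\tfrac14\|r\|_2+11\|n_1\|_2.$$

Insert Lemma 4 and (7). For small $c_0$, the term containing $\varepsilon$ is at most $\|r\|_2/4$. Also $\|\eta\|_2/\sqrt K\le C\ell^3\|n_2\|_2/\kappa$. Therefore
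$$\|u-z\|_2\le\tfrac12\|r\|_2+11\|n_1\|_2+C\ell^8\kappa^{-1}\|n_2\|_2.$$
Our events hold for all iterates in $\mathcal C$, so the same measurements serve in every iteration. Starting from $\hat z=0$ and summing the geometric series proves (b).

For Corollary 1, put $w=u-z$, where $u$ is now the given image. Apply (b) with $n_1=\Psi w$ and $n_2=\kappa\Theta w$. By Markov's inequality, $\|\Psi w\|_2$ and $\|\Theta w\|_2$ are both at most $5\|w\|_2$, except with probability $2/25$. $\square$

## 5. DISCUSSION

We have shown that fields of disjoint pulses admit a stable embedding with a polynomial-time inverse, using a number of measurements that is additive in $S$ and $|\Omega|$ up to logarithmic factors. One matrix serves all images in the model. The algorithm has guarantees for convergence, noise and model mismatch, the three issues left open in [3].

The result is theoretical. We have not optimized the exponents, and we report no experiments. The algorithm approximates the image but does not return an exact factorization. The analysis does not apply to the alternating algorithm of [3].

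Three questions remain. The first is whether the polylogarithmic overhead can be removed at constant distortion. The second is whether constant distortion and constant noise amplification can be combined with efficient decoding. The third concerns heavily overlapping pulses: Theorem 1 covers them, but our decoder needs isolated ones.
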